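\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Short Proofs of Identifiability and Consistency\\ for the Hub Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hub model is a Bernoulli mixture used to infer a network from observed groups of individuals. For a known hub set, \citet{he2023} proved identifiability under conditions that distinguish the mixture components, and consistency of the maximum profile likelihood estimator under balance, sparsity, separation and growth conditions. They treated the model with and without a null component of hubless groups, using further arguments for the former. This paper gives short, self-contained proofs that cover both models at once. For identifiability, each connection probability is written as a ratio of two moments. For consistency, a classical Hellinger bound over a finite set is combined with a deterministic counting argument, and no uniform approximation of the likelihood is needed. The structural assumptions are unchanged and the growth conditions are weaker. In particular, the null component requires no additional growth condition.
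\end{abstract}

\section{INTRODUCTION}

In many studies of human or animal behavior, one records which individuals were seen together but not the ties between them. The \textit{hub model} of \citet{zhao2019} explains such \textit{grouped data} by a latent network. Each group has an unobserved organizer, its \textit{hub}, and the other individuals join independently with probabilities that depend on the hub. A variant adds a \textit{null component}, which produces groups with no hub.

The theory for asymmetric networks is due to \citet{he2023}; an earlier version is \citet{zbw2020}. The main results of \citet{he2023} are identifiability (their Theorems 1 and 2), consistency of the estimated hub labels (Theorems 3 and 5), and consistency of the estimated network (Theorems 4 and 6). In each pair, the second theorem concerns the null component. We reprove all six, with two aims.

The first aim is to shorten the proof of consistency, where most of the work lies. The existing proof follows \citet{bickel2009} and \citet{choi2012}. It introduces a population version of the profile likelihood and bounds the difference between the two versions uniformly over label assignments, using a Chernoff bound and two applications of Bernstein's inequality. It then shows that the population version is well separated, through lower bounds on Kullback--Leibler divergences. With the null component, separation is established three times in succession, for different kinds of labeling error, and the growth conditions become stronger.

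We use two lemmas instead. The estimator ranges over a finite set, so one union bound shows that the fitted probabilities are close to the true ones on the square-root scale. A deterministic count then shows that any feasible fit with this property has few wrong labels. The null component changes this count only by a factor of two.

The second aim is to obtain both identifiability theorems from one identity. The existing proofs solve a linear system for each pair of hubs and, with the null component, a nonlinear system of four equations. We multiply centered coordinates so that all mixture components but one have mean zero, and read off the parameters of the remaining component.

The tools are elementary, and Section~\ref{sec:summary} records where each comes from. The only probabilistic result quoted without proof is Hoeffding's inequality for a binomial variable.

\section{HUB MODELS AND MAIN RESULTS}

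\subsection{Model setup}

Let $V=\{1,\dots,n\}$ be the node set and $V_0=\{1,\dots,n_L\}$ the known \textit{hub set}, where $n_L<n$. Nodes outside $V_0$ are \textit{followers}. To handle the two models together, define the label set
\[
I=\begin{cases}
V_0 & \text{for the asymmetric hub model,}\\
\{0\}\cup V_0 & \text{for the hub model with the null component,}
\end{cases}
\]
where label $0$ marks a hubless group. The parameter space $\mathcal{P}$ consists of pairs $(\rho,A)$, where $\rho\in(0,1)^I$ sums to one and $A\in[0,1]^{I\times V}$ has $A_{ii}=1$ for $i\in V_0$. We write $A_i$ for row $i$ of $A$.

The data $\bm{G}$ consist of $T$ independent groups $G^{(1)},\dots,G^{(T)}\in\{0,1\}^n$, where $G_j^{(t)}=1$ means that group $t$ contains node $j$. Group $t$ has a latent label $z_*^{(t)}$ drawn from $\rho$. Given $z_*^{(t)}=i$, its coordinates are independent and $G_j^{(t)}\sim\textnormal{Bernoulli}(A_{ij})$. The groups with true label $i$ form \textit{class $i$}, whose size is denoted by $t_{i*}$.

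\subsection{Model identifiability}\label{sec:iden}

\begin{defn}
A pair $(\rho,A)\in\mathcal{P}$ is identifiable if no other pair in $\mathcal{P}$ gives the same distribution of a single group.
\end{defn}

Thus labels may not be permuted, and the competing pair need not satisfy any of the conditions below.

\begin{thm}\label{thm:iden}
In either model, $(\rho,A)\in\mathcal{P}$ is identifiable if the following hold:
\begin{enumerate}[label=(\roman*)]
\item $A_{ij}<1$ for all $i\in I$ and $j\in V$ with $j\neq i$;
\item for distinct $i,k\in V_0$, the rows $A_i$ and $A_k$ differ at one or more followers;
\item if $0\in I$, then for each $i\in V_0$, the rows $A_i$ and $A_0$ differ at two or more followers.
\end{enumerate}
\end{thm}

The two cases of this statement are Theorems 1 and 2 of \citet{he2023}. The proofs of this and the later results appear in the Supplementary Materials at the end of the paper.

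\subsection{Consistency of the profile likelihood estimator}\label{sec:cons}

For an assignment $z\in I^T$ and a matrix $B\in[0,1]^{I\times V}$, the likelihood is
\[
p_{z,B}(\bm{G})=\prod_{t=1}^T\prod_{j=1}^n B_{z^{(t)},j}^{\,G_j^{(t)}}\,\bigl(1-B_{z^{(t)},j}\bigr)^{1-G_j^{(t)}},
\]
with $0^0=1$. Put $t_i=\sum_t 1(z^{(t)}=i)$. For fixed $z$, the likelihood is maximized by the averages
\[
\hat A_{ij}^{z}=\frac{1}{t_i}\sum_t G_j^{(t)}1(z^{(t)}=i),
\]
where $\hat A_{ij}^z=0$ if $t_i=0$. Call $z$ \textit{feasible} if every group given a label $i\in V_0$ contains node $i$. This is the restriction imposed by $A_{ii}=1$, and $z_*$ satisfies it almost surely. As in \citet{he2023}, $\hat z$ is any maximizer of $p_{z,\hat A^z}(\bm{G})$ over feasible $z$. Write
\[
\hat A=\hat A^{\hat z},\qquad T_e=\sum_t 1\bigl(\hat z^{(t)}\neq z_*^{(t)}\bigr).
\]

Limits are taken as $n,T\to\infty$, with $n_L$ fixed or growing. The following are assumptions $H_1$--$H_4$ of \citet{he2023} when $I=V_0$, and their $H_1^*$--$H_4^*$ when $0\in I$. Here $c_{\min},c_{\max},s_{\min},s_{\max},\tau$ and $c_0$ are positive constants, while $d,v>0$ may vary with $n$.
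\begin{itemize}
\item[$H_1$:] $c_{\min}T/n_L\leq t_{i*}\leq c_{\max}T/n_L$ for all $i\in I$.
\item[$H_2$:] $A_{ij}=s_{ij}d$ with $s_{ij}\in[s_{\min},s_{\max}]$ for all $i\in I$ and $j\in V\setminus\{i\}$, and $d\to0$.
\item[$H_3$:] Each $i\in V_0$ has a set $V_i$ of at least $vn/n_L$ followers such that $s_{ij}-s_{kj}\geq\tau$ for all $j\in V_i$ and $k\in I\setminus\{i\}$.
\item[$H_4$:] $A_{ik}\leq c_0/n_L$ for all $i\in I$ and $k\in V_0\setminus\{i\}$.
\end{itemize}
The sets $V_i$ in $H_3$ are necessarily disjoint, so $v\leq1$. We condition on $z_*$ throughout the treatment of consistency. Our bounds are uniform over $z_*$ satisfying $H_1$, so the theorems also hold for random labels that satisfy $H_1$ with probability tending to one.

For $a,b\in[0,1]^n$, let $h(a,b)=\{\sum_j(\sqrt{a_j}-\sqrt{b_j})^2\}^{1/2}$. This is a metric, being the Euclidean distance between the vectors of square roots. We measure the error of a fit $(z,B)$ by
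\[
D(z,B)=\sum_{t=1}^T h^2\bigl(A_{z_*^{(t)}},B_{z^{(t)}}\bigr).
\]
The first lemma bounds this error for the estimator. It needs none of $H_1$--$H_4$.

\begin{lemma}\label{lem:fit}
Let $N=(n_L+1)^T(T+1)^{(n_L+1)n}$. With probability at least $1-1/N$,
\[
D(\hat z,\hat A)\leq 4\log N .
\]
\end{lemma}

The loss $D$ does not change when the fitted labels are permuted, so feasibility must be used to control $T_e$. Call a group \textit{pure} if it contains no member of $V_0$ other than its own hub. In particular, a hubless group is pure if it contains no member of $V_0$. A feasible assignment can give a pure group only its true label or the label $0$. This leads to the second lemma, which is deterministic.

\begin{lemma}\label{lem:count}
Suppose that $h(A_i,A_k)\geq\Delta>0$ for all distinct $i,k\in I$, and that every class has at most $M$ groups, of which at least $m>0$ are pure. Then for every feasible $z$ and every $B\in[0,1]^{I\times V}$,
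\[
\sum_t 1\bigl(z^{(t)}\neq z_*^{(t)}\bigr)\leq\Bigl(1+\frac{2M}{m}\Bigr)\frac{4D(z,B)}{\Delta^2}.
\]
\end{lemma}

Under our assumptions, one can take $\Delta^2$ of order $dvn/n_L$ and $M/m$ bounded. The two lemmas then bound $T_e/T$ by a multiple of
\[
r=\frac{n_L\log(n_L+1)}{dvn}+\frac{n_L^2\log T}{dvT}.
\]

\begin{thm}\label{thm:label}
In either model, assume $H_1$--$H_4$ and $r=o(1)$. Then
\[
T_e/T=O_p(r)=o_p(1).
\]
\end{thm}

Each class has about $T/n_L$ groups, so estimating every row of $A$ costs one more factor of $n_L$.

\begin{thm}\label{thm:est}
In either model, assume $H_1$--$H_4$, $n_Lr=o(1)$ and $n_L\log n/T=o(1)$. Then
\[
\max_{i\in I,\,j\in V}\bigl|\hat A_{ij}-A_{ij}\bigr|
=O_p\Bigl(n_Lr+\sqrt{n_L\log n/T}\Bigr)=o_p(1).
\]
\end{thm}

These two theorems contain Theorems 3--6 of \citet{he2023}. Each of those results assumes $n_L\to\infty$ and
\begin{equation}\label{eq:old}
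\frac{n_L^{\alpha}\log T}{dvT}=o(1),\qquad
\frac{\{(\log d)^2+(\log T)^2\}\,n_L^{\beta}\log n_L}{dv^2n}=o(1),
\end{equation}
whereas our conditions on $r$ read
\begin{equation}\label{eq:new}
\frac{n_L^{\alpha}\log T}{dvT}=o(1),\qquad
\frac{n_L^{\beta}\log(n_L+1)}{dvn}=o(1).
\end{equation}
Table~\ref{tab} lists the exponents. Since $v\leq 1$, condition \eqref{eq:old} implies \eqref{eq:new} in every row. For the estimation of $A$, both papers also assume $n_L\log n/T=o(1)$.

\begin{table}[ht]
\centering
\caption{Exponents $(\alpha,\beta)$ in the growth conditions.}\label{tab}
\medskip
\begin{tabular}{llcc}
\toprule
Model & Target & \citet{he2023}, in \eqref{eq:old} & This paper, in \eqref{eq:new}\\
\midrule
Asymmetric & labels & Theorem 3: $(2,2)$ & $(2,1)$\\
Asymmetric & $A$ & Theorem 4: $(3,4)$ & $(3,2)$\\
Null component & labels & Theorem 5: $(4,6)$ & $(2,1)$\\
Null component & $A$ & Theorem 6: $(5,8)$ & $(3,2)$\\
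\bottomrule
\end{tabular}
\end{table}

\section{SUMMARY AND DISCUSSION}\label{sec:summary}

We have proved identifiability, label consistency and estimation consistency by arguments common to the two hub models. For consistency, the simplification has two sources. Square roots remove the unbounded logarithms caused by probabilities near $0$ or $1$. Also, Lemma~\ref{lem:count} allows a class to be mislabeled entirely and charges the resulting errors to badly fitted pure groups. There is then no need to show first that every class is partly recovered, which is the main obstacle in the earlier treatment of the null component.

Like the theorems they reprove, our consistency results concern a known hub set and a global maximizer of the profile likelihood. We do not address the selection of an unknown hub set, the supplementary identifiability result of \citet{he2023} for that setting, or the output of the EM algorithm. We make no claim that the rate $r$ is optimal.

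We end with the origins of the ingredients. Shifting binary responses so that selected latent classes drop out of a moment is a technique from restricted latent class models; see \citet{xu2017}. The argument for Lemma~\ref{lem:fit} is the classical Hellinger affinity bound for likelihood estimators over a countable family, as in \citet{barron1991}; see \citet{geer1993} for general families. Counting the possible values of the fitted matrix is an idea of \citet{choi2012}, also used by \citet{he2023}. The split at half the separation, which opens the proof of Lemma~\ref{lem:count}, comes from analyses of $k$-means in spectral clustering \citep{rohe2011,lei2015}. The use of pure groups to prevent label swapping, and the passage from labels to $A$ by comparison with $\hat A^{z_*}$, are due to \citet{he2023}. Related consistency results for joint maximum likelihood in latent class models appear in \citet{zeng2023}. What this paper adds is the choice of moments in Theorem~\ref{thm:iden}, the charging argument in Lemma~\ref{lem:count}, and the observation that with this argument the classical bound is enough.

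\clearpage
\appendix
\begin{center}
\textbf{\Large Supplementary Materials}
\end{center}

\section{Proofs in Section \ref{sec:iden}}

\begin{proof}[Proof of Theorem \ref{thm:iden}]
Let $(\tilde\rho,\tilde A)\in\mathcal{P}$ give the same distribution of a group $G$ as $(\rho,A)$. Call the entry $(i,j)$ \textit{matched} if $\tilde A_{ij}=A_{ij}$. The entries $(i,i)$, $i\in V_0$, are matched because both values equal one.

Fix $i\in I$ and $j\in V\setminus\{i\}$. Suppose that we can choose distinct nodes $u_k\neq j$, one for each $k\in I\setminus\{i\}$, such that $(k,u_k)$ is matched and $A_{i,u_k}\neq A_{k,u_k}$. Put
\[
f=\prod_{k\in I\setminus\{i\}}\bigl(G_{u_k}-A_{k,u_k}\bigr).
\]
Under either pair of parameters, given a label $k\neq i$, both $f$ and $fG_j$ are products of independent factors, one of which has mean zero. Given the label $i$, the variable $G_j$ is independent of $f$. Therefore
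\begin{equation}\label{eq:moment}
\EE f=\rho_i\prod_{k\in I\setminus\{i\}}\bigl(A_{i,u_k}-A_{k,u_k}\bigr)\neq0,
\qquad
A_{ij}\,\EE f=\EE(fG_j)=\tilde A_{ij}\,\EE f,
\end{equation}
and $(i,j)$ is matched.

It remains to choose the nodes. For $k\in V_0\setminus\{i,j\}$ take $u_k=k$, which is allowed by (i). Only the labels $0$ and $j$ can be left, and we give them followers. Treat the entries in the following order.
\begin{enumerate}
\item \textit{$i=0$ and $j$ is a follower.} No label is left.
\item \textit{$i\in V_0$ and $j$ is a follower.} If $0\in I$, condition (iii) supplies a follower $u_0\neq j$ at which $A_i$ and $A_0$ differ. The entry $(0,u_0)$ is matched by step 1.
\item \textit{$j\in V_0$.} Choose a follower $u_j$ at which $A_i$ and $A_j$ differ, using (ii) if $i\neq0$ and (iii) if $i=0$. If $0\in I\setminus\{i\}$, condition (iii) supplies a follower $u_0\neq u_j$ at which $A_i$ and $A_0$ differ. The entries $(j,u_j)$ and $(0,u_0)$ are matched by steps 2 and 1.
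\end{enumerate}
Hence $\tilde A=A$. The first formula in \eqref{eq:moment} now holds also with $\tilde\rho_i$ in place of $\rho_i$, so $\tilde\rho=\rho$.
\end{proof}

\section{Proofs in Section \ref{sec:cons}}

All probabilities in this section are conditional on $z_*$. We use the inequality of \citet{hoeffding1963} in the following form: if $X\sim\textnormal{Binomial}(\ell,p)$ and $x>0$, then $\PP(X/\ell\geq p+x)$ and $\PP(X/\ell\leq p-x)$ are each at most $e^{-2\ell x^2}$.

\begin{proof}[Proof of Lemma \ref{lem:fit}]
Let $\Theta$ be the set of pairs $(z,B)$ with $z\in I^T$ such that $B_{ij}\in\{0,1/t_i,\dots,1\}$ if $t_i>0$ and $B_{ij}=0$ if $t_i=0$. This set is not random, has at most $N$ elements, and contains $(\hat z,\hat A)$. Write $p_*=p_{z_*,A}$ for the true distribution of $\bm{G}$. Because $z_*$ is feasible,
\begin{equation}\label{eq:basic}
p_{\hat z,\hat A}(\bm{G})\geq p_{z_*,\hat A^{z_*}}(\bm{G})\geq p_*(\bm{G}).
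\end{equation}

For $a,b\in[0,1]$, the inequality of arithmetic and geometric means gives
\[
\sqrt{ab}+\sqrt{(1-a)(1-b)}\leq\sqrt{ab}+1-\frac{a+b}{2}
=1-\frac{(\sqrt a-\sqrt b)^2}{2}\leq e^{-(\sqrt a-\sqrt b)^2/2}.
\]
Fix $(z,B)\in\Theta$, and put $a_{tj}=A_{z_*^{(t)},j}$ and $b_{tj}=B_{z^{(t)},j}$. We have $p_*\leq\sqrt{p_*p_{z,B}}$ wherever $p_{z,B}\geq p_*$. Summing over $\bm{g}\in\{0,1\}^{T\times n}$ yields
\begin{align*}
\PP\bigl(p_{z,B}(\bm{G})\geq p_*(\bm{G})\bigr)
&\leq\sum_{\bm{g}}\sqrt{p_*(\bm{g})\,p_{z,B}(\bm{g})}\\
&=\prod_{t,j}\Bigl\{\sqrt{a_{tj}b_{tj}}+\sqrt{(1-a_{tj})(1-b_{tj})}\Bigr\}
\leq e^{-D(z,B)/2}.
\end{align*}
By \eqref{eq:basic} and a union bound over the pairs in $\Theta$ with $D(z,B)>4\log N$, the estimator is such a pair with probability at most $N\cdot N^{-2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
Call group $t$ \textit{near} if $h(A_{z_*^{(t)}},B_{z^{(t)}})<\Delta/2$, and \textit{far} otherwise. The number $F$ of far groups is at most $4D(z,B)/\Delta^2$. By the triangle inequality, near groups that receive the same label from $z$ belong to the same class.

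Let $S$ be the set of labels that $z$ wrongly gives to some near group. For $k\in S$, the near groups labeled $k$ all belong to one class, and it is not class $k$. In particular there are at most $M$ of them, so $z$ makes at most $F+M|S|$ errors. It suffices to show that $|S|\leq 2F/m$.

Call $k\in S$ \textit{exceptional} if class $k$ contains a near pure group. Such a group is not labeled $k$, since $k\in S$. By feasibility it is labeled $0$, so $k\neq0$ and $0\in S$. As the near groups labeled $0$ belong to a single class, at most one $k$ is exceptional, and if there is one then $|S|\geq2$. Thus at least $|S|/2$ classes have all their pure groups far, which gives $F\geq m|S|/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:label}]
We find $\Delta$, $M$ and $m$ for Lemma~\ref{lem:count}. Of two distinct labels $i$ and $k$, at least one, say $i$, lies in $V_0$. By $H_2$ and $H_3$,
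\[
h^2(A_i,A_k)\geq\sum_{j\in V_i}\frac{d\,(s_{ij}-s_{kj})^2}{(\sqrt{s_{ij}}+\sqrt{s_{kj}})^2}
\geq\frac{\tau^2}{4s_{\max}}\cdot\frac{dvn}{n_L}=:\Delta^2 .
\]

For large $n$ we have $s_{\max}d\leq1/2$. Since $1-x\geq e^{-2x}$ on $[0,1/2]$, assumption $H_4$ shows that the groups of class $i$ are independently pure with probability
\[
\prod_{k\in V_0\setminus\{i\}}(1-A_{ik})\geq e^{-2c_0}=:q .
\]
By $H_1$ and Hoeffding's inequality, every class has at most $M=c_{\max}T/n_L$ groups and at least $m=qc_{\min}T/(2n_L)$ pure groups, except with probability at most
\[
(n_L+1)\exp\Bigl(-\frac{q^2c_{\min}T}{2n_L}\Bigr)=O\Bigl(\frac{n_L^2}{T}\Bigr)=o(1).
\]
Here we used $e^{-x}\leq1/x$ and $n_L^2/T\leq dvr/\log T$.

The ratio $M/m$ is constant. By Lemmas~\ref{lem:fit} and~\ref{lem:count}, with probability tending to one,
\[
\frac{T_e}{T}\leq\Bigl(1+\frac{2M}{m}\Bigr)\,
\frac{16\{T\log(n_L+1)+(n_L+1)\,n\log(T+1)\}}{T\Delta^2}=O(r).\qedhere
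\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}]
The residuals $G_j^{(t)}-\hat A_{ij}$ sum to zero over the groups with $\hat z^{(t)}=i$, also when there are no such groups. Hence
\[
t_{i*}\bigl(\hat A_{ij}^{z_*}-\hat A_{ij}\bigr)
=\sum_t\bigl(G_j^{(t)}-\hat A_{ij}\bigr)\bigl\{1(z_*^{(t)}=i)-1(\hat z^{(t)}=i)\bigr\}.
\]
The right side is at most $T_e$ in absolute value. By $H_1$ and Theorem~\ref{thm:label},
\[
\max_{i,j}\bigl|\hat A_{ij}^{z_*}-\hat A_{ij}\bigr|\leq\frac{n_LT_e}{c_{\min}T}=O_p(n_Lr).
\]
Next, $t_{i*}\hat A_{ij}^{z_*}\sim\textnormal{Binomial}(t_{i*},A_{ij})$, and $A$ has at most $n^2$ entries. Hoeffding's inequality and $H_1$ give
\[
\PP\Biggl(\max_{i,j}\bigl|\hat A_{ij}^{z_*}-A_{ij}\bigr|\geq\sqrt{\frac{2n_L\log n}{c_{\min}T}}\Biggr)\leq 2n^2\cdot n^{-4}\to0 .
\]
The triangle inequality completes the proof.
\end{proof}

\end{document}
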